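# WHEN THE RANGE OF THE PARALLEL STAR-DIFFERENCE DECIDES AN INF-CONVOLUTION EQUATION

Claude

*Autonomous unpublished manuscript*

For closed convex functions $h,k$ on $\mathbb R^n$ with finite conjugates, solvability of $k\,\square\,\xi=h$ forces the parallel star-difference of $\partial h$ and $\partial k$ to be onto. We prove that the converse holds for all such $h$ exactly when a martingale formula recovers the second differences of $k^*$ from the widths of its subdifferentials. For $n=1$ this means that $(k^*)''$ is purely atomic, whereas for $n\geqslant2$ such a $k^*$ can be strictly convex with absolutely continuous Hessian. As a consequence, in dimension at least three, the Shephard–Weil edge criterion for polytopal summands holds for certain bodies whose boundary contains all but an arbitrarily small part of the unit sphere.

## 1. Preliminaries

We work in the Euclidean space $\mathbb R^n$ and write $f^*$, $\partial f$ and $f'(y,\cdot)$ for the conjugate, the subdifferential and the directional derivative of a convex function $f$. A proper lower semicontinuous convex function is *cofinite* if its conjugate is finite everywhere. If $f$ is finite and convex, $\Sigma(f)$ denotes the set of points where it is not differentiable.

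Let $h,k$ be cofinite, and put $\varphi=h^*$, $\psi=k^*$. The inf-convolution equation

$$k\,\square\,\xi=h \tag{1}$$

has a solution $\xi$ if and only if $\varphi-\psi$ is convex, as one sees by conjugation [**7**, Theorem 16.4]. One solution is then $(\varphi-\psi)^*$, which is the deconvolution $h\boxminus k$ of Hiriart-Urruty and Mazure [**5**].

Starting from the star-difference of sets, $A\overset{*}{-}B=\{x: x+B\subset A\}$, Volle [**11**] defined the *parallel star-difference*

$$\partial h\boxminus\partial k=\big((\partial h)^{-1}\overset{*}{-}(\partial k)^{-1}\big)^{-1}.$$

By [**11**, Theorem 2], this operator equals $\partial(h\boxminus k)$ when (1) is solvable. It is defined in any case, however, so one may try to use it to find out whether (1) is solvable. Since $(\partial h)^{-1}=\partial\varphi$ and $(\partial k)^{-1}=\partial\psi$, its range is all of $\mathbb R^n$ precisely when

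$$\partial\varphi(y)\overset{*}{-}\partial\psi(y)\neq\emptyset\qquad\text{for all } y\in\mathbb R^n. \tag{2}$$

We then say that $\varphi$ *covers* $\psi$. By the sum rule for subdifferentials, this pointwise first order condition is necessary for (1) to be solvable. For which kernels $k$ is it sufficient?

**Definition.** A finite convex function $\psi$ on $\mathbb R^n$ has the *Shephard property* if $\varphi-\psi$ is convex for every finite convex $\varphi$ that covers $\psi$.

The name comes from the closest earlier result. For a nonempty compact convex set $K$, let $\sigma_K$ be its support function and $F(K,u)=\partial\sigma_K(u)$, $u\ne0$, its faces. A set $L$ of the same kind is a Minkowski summand of $K$ if and only if $\sigma_K-\sigma_L$ is convex. The Shephard–Weil criterion states that *a polytope $L$ is a summand of $K$ if and only if $F(K,u)$ contains a translate of $F(L,u)$ whenever $F(L,u)$ is an edge*. It is due to Shephard [**9**] for polytopes $K$ and to Weil [**12**] in general; see [**8**, Theorem 3.2.11]. Grzybowski and Urbański [**4**, Theorem 5.2] extended it to closed convex $K$ with pointed recession cone. There too the summand is a polytope, and the proof, following Schneider, goes through planar projections. We know of no description of the other summands for which such a test is valid.

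Theorem 1 characterises the Shephard property in every finite dimension, and Theorem 3 transfers the characterisation to compact convex sets. The polyhedral and one-dimensional cases suggest that the Hessian of $\psi$ has to be concentrated on $\Sigma(\psi)$. This condition is sufficient (Corollary 1), but Theorems 2 and 4 show that it is far from necessary when $n\geqslant 2$. They also show that the property can hold while failing on every line, or for every planar projection.

Two pieces of notation are used throughout. We set

$$\delta_f(y,v)=f(y+v)+f(y-v)-2f(y),\qquad w_f(y,v)=f'(y,v)+f'(y,-v).$$

For $f$ finite and convex, the *width* $w_f(y,\cdot)$ is the support function of $\partial f(y)-\partial f(y)$, and $0\leqslant w_f\leqslant\delta_f$. If $\varphi$ covers $\psi$, then $w_\varphi\geqslant w_\psi$. We say that $w_\varphi\geqslant w_\psi$ *on* $\Omega$ if the inequality holds for all $y\in\Omega$ and $v\in\mathbb R^n$.

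## 2. On the widths of the subdifferentials of a convex function

In this section $\psi$ is an arbitrary finite convex function on $\mathbb R^n$. Let $\mathcal A(\psi)$ be the set of finite convex $\varphi$ on $\mathbb R^n$ with $w_\varphi\geqslant w_\psi$. We shall compute how much convexity this inequality imposes on $\varphi$. First we observe that the problem is local.

**Lemma 1.** *Let $\varphi$ be finite and convex on an open convex set $\Omega$, with $w_\varphi\geqslant w_\psi$ on $\Omega$. On each nonempty compact convex set $C\subset\Omega$, the function $\varphi$ agrees with a member of $\mathcal A(\psi)$.*

PROOF: Choose $r>0$ such that $C'=\{z:\operatorname{dist}(z,C)\leqslant2r\}$ lies in $\Omega$. Take $a>\max_{C'}|\varphi-\psi|$ and put

$$\chi=\psi-a+\frac{2a}{r}\operatorname{dist}(\cdot,C).$$

Then $\chi\in\mathcal A(\psi)$. Moreover $\chi<\varphi$ on $C$, and $\chi>\varphi$ where $r\leqslant\operatorname{dist}(\cdot,C)\leqslant2r$. The function equal to $\max(\varphi,\chi)$ on $C'$ and to $\chi$ elsewhere is therefore locally convex, hence convex, and it equals $\varphi$ on $C$. At every point its subdifferential contains that of $\varphi$ or that of $\chi$, so it belongs to $\mathcal A(\psi)$. ∎

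A *dyadic martingale* from $y$ is a finite sequence of random vectors

$$Y_0=y,\qquad Y_{j+1}=Y_j+s_{j+1}V_j\quad(0\leqslant j<N),$$

where $s_1,\dots,s_N$ are independent fair signs and $V_j$ is a function of $s_1,\dots,s_j$. We allow $N=0$. Its *gain* is

$$G_\psi(Y)=\sum_{j<N}\mathbb E\,w_\psi(Y_j,V_j)\geqslant 0 .$$

Suppose that $Y$ stays in an open convex set on which $\varphi$ is finite and convex with $w_\varphi\geqslant w_\psi$. Then

$$G_\psi(Y)\leqslant\sum_{j<N}\mathbb E\,\delta_\varphi(Y_j,V_j)=2\big(\mathbb E\,\varphi(Y_N)-\varphi(y)\big). \tag{3}$$

Let $T_\varepsilon(y,v)$ be the open $\varepsilon$-neighbourhood of the segment $[y-v,y+v]$. Let $M_\varepsilon(y,v)$ be the set of dyadic martingales from $y$ that stay in $T_\varepsilon(y,v)$ and satisfy

$$\mathbb E\operatorname{dist}\big(Y_N,\{y-v,y+v\}\big)<\varepsilon .$$

This set contains the one-step martingale with $V_0=v$, and it shrinks with $\varepsilon$. We define the *relaxed width* by

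$$W_\psi(y,v)=\lim_{\varepsilon\to0_+}\ \sup\{G_\psi(Y):Y\in M_\varepsilon(y,v)\}. \tag{4}$$

It depends only on the sets $\partial\psi(z)$ for $z$ near the segment, each taken up to translation.

The lower bound in the next result uses the extremal function of a martingale problem, a device familiar from the work of Burkholder [**3**].

**Proposition.** *For all $y,v\in\mathbb R^n$,*

$$W_\psi(y,v)=\inf\{\delta_\varphi(y,v):\varphi\in\mathcal A(\psi)\}. \tag{5}$$

*In particular, $W_\psi\leqslant\delta_\psi$.*

PROOF: Write $d(z)=\operatorname{dist}(z,\{y-v,y+v\})$, $T_\varepsilon=T_\varepsilon(y,v)$ and $M_\varepsilon=M_\varepsilon(y,v)$.

Let $\varphi\in\mathcal A(\psi)$. Take an affine function $\ell$ that agrees with $\varphi$ at $y\pm v$, and a Lipschitz constant $\Lambda$ of $\varphi-\ell$ on $T_1$. Then $\varphi\leqslant\ell+\Lambda d$ on $T_1$. For $\varepsilon<1$ and $Y\in M_\varepsilon$ we have $\mathbb E\,\ell(Y_N)=\ell(y)$, so (3) gives

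$$G_\psi(Y)\leqslant2\big(\ell(y)+\Lambda\varepsilon-\varphi(y)\big)=\delta_\varphi(y,v)+2\Lambda\varepsilon .$$

This proves the inequality $\leqslant$ in (5).

For the other inequality fix $\varepsilon>0$. By (3) with $\varphi=\psi$, the gains of all dyadic martingales in $T_\varepsilon$ are bounded by a constant $b$. For $z\in T_\varepsilon$ put

$$\varphi(z)=\frac12\inf_Y\Big\{\frac b\varepsilon\,\mathbb E\,d(Y_N)-G_\psi(Y)\Big\},$$

where $Y$ runs over the dyadic martingales from $z$ that stay in $T_\varepsilon$. Then $-b\leqslant2\varphi\leqslant bd/\varepsilon$.

Suppose that $z\pm e\in T_\varepsilon$. Two martingales from $z+e$ and $z-e$ can be given the same length by adding zero steps. They can then be joined into one martingale from $z$ with first step $\pm e$. Taking infima, we get

$$2\varphi(z)\leqslant\varphi(z+e)+\varphi(z-e)-w_\psi(z,e).$$

Thus $\varphi$ is midpoint convex and bounded, hence convex. Replacing $e$ by $te$, dividing by $t$ and letting $t\to0_+$ shows that $w_\varphi\geqslant w_\psi$ on $T_\varepsilon$. Since $\varphi(y\pm v)\leqslant0$,

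$$\delta_\varphi(y,v)\leqslant-2\varphi(y)=\sup_Y\Big\{G_\psi(Y)-\frac b\varepsilon\,\mathbb E\,d(Y_N)\Big\}\leqslant\sup_{Y\in M_\varepsilon}G_\psi(Y).$$

The last step holds because a martingale with $\mathbb E\,d(Y_N)\geqslant\varepsilon$ contributes at most $0$. By Lemma 1, $\varphi$ agrees on $[y-v,y+v]$ with a member of $\mathcal A(\psi)$. Letting $\varepsilon\to0$ gives (5). The last assertion follows from $\psi\in\mathcal A(\psi)$. ∎

## 3. On the range of the parallel star-difference

We can now answer the question of Section 1.

**Theorem 1.** *Let $k$ be cofinite on $\mathbb R^n$, and let $\psi=k^*$. The following are equivalent:*

(a) *$\psi$ has the Shephard property, that is, (1) is solvable for every cofinite $h$ such that $\partial h\boxminus\partial k$ is onto;*

(b) *$\psi(y+v)+\psi(y-v)-2\psi(y)=W_\psi(y,v)$ for all $y,v$;*

(c) *$W_\psi\geqslant c\,\delta_\psi$ for some constant $c>0$;*

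(d) *if $\varphi$ is finite and convex on an open convex set $\Omega$, and $w_\varphi\geqslant w_\psi$ on $\Omega$, then $\varphi-\psi$ is convex on $\Omega$.*

PROOF: Assume (b). By (5), $\delta_\varphi\geqslant\delta_\psi$ for every $\varphi\in\mathcal A(\psi)$, so $\varphi-\psi$ is convex. Lemma 1 then gives (d). Clearly (d) implies (a), and (b) implies (c). To finish, we show that each of (a) and (c) implies

$$\text{there is } c\in(0,1)\text{ such that }\varphi-c\psi\text{ is convex for all }\varphi\in\mathcal A(\psi), \tag{6}$$

and that (6) implies (b).

That (c) implies (6) is immediate from (5). Assume (a), let $\varphi\in\mathcal A(\psi)$, and put $A=\partial\varphi(y)$, $B=\partial\psi(y)$. Then $B-B\subset A-A$. If $x$ is the centroid of $A$ in its affine hull, the classical Minkowski–Radon inclusion (see [**8**]) gives $-(A-x)\subset n(A-x)$. Hence, for $x'\in B$,

$$B-x'\subset A-A\subset(n+1)(A-x).$$

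So $(n+1)\varphi$ covers $\psi$, and (6) holds with $c=1/(n+1)$.

Assume (6), and let $\varphi\in\mathcal A(\psi)$. The function $(\varphi-c\psi)/(1-c)$ is convex, and its width is $(w_\varphi-cw_\psi)/(1-c)\geqslant w_\psi$. It therefore belongs to $\mathcal A(\psi)$. Iterating, we find that

$$\psi+(1-c)^{-j}(\varphi-\psi)\in\mathcal A(\psi)\qquad\text{for all } j\geqslant0 .$$

Multiplying by $(1-c)^j$ and letting $j\to\infty$ shows that $\varphi-\psi$ is convex. Thus $\delta_\varphi\geqslant\delta_\psi$, and the Proposition gives (b). ∎

By (d), for these kernels it is enough to compare widths, without looking for translates. We next record an explicit sufficient condition and an explicit necessary one. Recall that the distributional Hessian of a convex function is a measure with positive semidefinite values.

**Corollary 1.** *If the Hessian of a finite convex function $\psi$ on $\mathbb R^n$ is concentrated on $\Sigma(\psi)$, then $\psi$ has the Shephard property. For $n=1$, the property holds if and only if $\psi''$ is purely atomic.*

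PROOF: Let $\varphi\in\mathcal A(\psi)$ and fix a unit vector $v$. The set $\Sigma(\psi)$ lies in countably many Lipschitz hypersurfaces [**13**]. By the area formula, almost every line $\lambda$ parallel to $v$ meets it in a countable set.

The measure $\partial_v^2\psi$ is the integral over these lines of the measures $(\psi|_\lambda)''$. So, for almost every $\lambda$, the measure $(\psi|_\lambda)''$ is concentrated on $\lambda\cap\Sigma(\psi)$ and is purely atomic. Its atoms $w_\psi(z,v)$ do not exceed the atoms $w_\varphi(z,v)$ of $(\varphi|_\lambda)''$. Hence $\varphi-\psi$ is convex on almost every line parallel to $v$, and by continuity on all of them.

For the converse when $n=1$, let $\varphi''$ be the atomic part of $\psi''$. Then $\varphi$ covers $\psi$, and $\varphi-\psi$ is convex only if $\varphi''=\psi''$. ∎

**Corollary 2.** *Let $\psi$ have the Shephard property and let $\Omega\subset\mathbb R^n$ be open and convex. Suppose either that $\psi$ is differentiable on $\Omega$, or that $n\geqslant2$ and $\sum_{y\in\Omega}\operatorname{diam}\partial\psi(y)<\infty$. Then $\psi$ is affine on $\Omega$.*

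PROOF: In the first case apply (d) with $\varphi=0$. In the second, enumerate $\Sigma(\psi)\cap\Omega$ as $(z_i)$, put $r_i=\operatorname{diam}\partial\psi(z_i)$, and set

$$\varphi_m=\sum_{i>m}r_i\big(|\cdot-z_i|-|z_i|\big).$$

If $[y-v,y+v]\subset\Omega$ contains no $z_i$, then $w_{\varphi_m}\geqslant w_\psi$ on some $T_\varepsilon(y,v)$. By (d),

$$\delta_\psi(y,v)\leqslant\delta_{\varphi_m}(y,v)\leqslant2|v|\sum_{i>m}r_i\longrightarrow0 .$$

Since $n\geqslant2$, almost every translate of a segment avoids the $z_i$. By continuity, $\delta_\psi(y,v)=0$ for every segment $[y-v,y+v]$ in $\Omega$. ∎

EXAMPLE: A finite semialgebraic convex function has the Shephard property if and only if it is polyhedral. Indeed, it is differentiable on a dense open set with finitely many components, and by Corollary 2 the property forces it to be affine on each of them. The converse follows from Corollary 1.

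## 4. On the Shephard property in dimension at least two

The results so far might suggest that the Shephard property is close to polyhedrality. The next theorem shows otherwise.

**Theorem 2.** *Let $n\geqslant2$, and let $\psi_0\in C^2(\mathbb R^n)$ have positive definite Hessian everywhere. Let $D\subset\mathbb R^n$ be dense, let $\rho:\mathbb R^n\to(0,\infty)$ be continuous, and let $\varepsilon>0$. There is a strictly convex function $\psi$ with the Shephard property such that:*

(i) *$|\psi-\psi_0|\leqslant\rho$, the difference $\psi-\psi_0$ is $\varepsilon$-Lipschitz, and $\psi=\psi_0$ outside a set of measure less than $\varepsilon$;*

(ii) *$\Sigma(\psi)$ is a countable subset of $D$, the set $\partial\psi(y)$ is a segment for each $y\in\Sigma(\psi)$, and $\sum_y(\operatorname{diam}\partial\psi(y))^q<\infty$ for every $q>1$;*

(iii) *the Hessian of $\psi$ is absolutely continuous with respect to Lebesgue measure.*

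By Corollary 2, the range $q>1$ in (ii) is optimal.

We shall force the convexity of $\varphi-\psi$, approximately, along a dense sequence of segments. Testing convexity on a dense family of segments is an idea found in [**4**, Section 5] and in the work of Tabor and Tabor on removable sets [**10**]. In our construction the kinks need not lie on the segments. We insert them by means of a regularised maximum, a gluing method that goes back to Richberg [**6**] and is used for convex functions in [**1**].

Let $\mathcal R$ be the class of finite convex functions $f$ on $\mathbb R^n$ with the following properties: $\Sigma(f)$ is a finite subset of $D$; the set $\partial f(z)$ is a segment for each $z\in\Sigma(f)$; and outside $\Sigma(f)$ the function $f$ is $C^2$ with positive definite Hessian. Every member of $\mathcal R$ is strictly convex.

**Lemma 2.** *Let $f\in\mathcal R$, $y\in\mathbb R^n$, $v\ne0$ and $\eta>0$. Let $U$ be an open set that contains $S=[y-v,y+v]$ and does not meet $\Sigma(f)$. There is $g\in\mathcal R$ such that:*

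(α) *$|g-f|\leqslant\eta$, and $g=f$ outside a compact subset of $U$;*

(β) *$\sum_{z\in U}(\operatorname{diam}\partial g(z))^{1+\eta}\leqslant\eta$;*

(γ) *if $\varphi\in\mathcal A(g)$ is $\Lambda$-Lipschitz on $T_1(y,v)$, then $\delta_\varphi(y,v)\geqslant\delta_f(y,v)-(1+\Lambda)\eta$.*

PROOF: Write $y_t=y+tv$, $H(t)=\nabla^2f(y_t)$ and $T_r=T_r(y,v)$. We have

$$\delta_f(y,v)=\int_{-1}^1(1-|t|)\langle H(t)v,v\rangle\,dt .$$

*Step 1: splitting off the curvature along $S$.* Choose a continuous $\omega:\mathbb R\to[0,1)$ with compact support in $(-1,1)$, and a polynomial map $p:\mathbb R\to\mathbb R^n$, such that

$$\langle p,v\rangle>0\quad\text{and}\quad H-\omega\,\frac{p\otimes p}{\langle p,v\rangle}\ \text{ is positive definite on }[-1,1], \tag{7}$$

$$\int_{-1}^1(1-|t|)\,\omega(t)\langle p(t),v\rangle\,dt>\delta_f(y,v)-\eta . \tag{8}$$

To see that this is possible, first put $Hv$ in place of $p$. Then (7) follows from $\omega<1$ and the inequality $\langle Hv,e\rangle^2\leqslant\langle Hv,v\rangle\langle He,e\rangle$, while (8) holds if $\omega$ is close to $1$ in $L^1(-1,1)$. Both conditions survive a sufficiently close uniform approximation of $Hv$ by a polynomial map.

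Put

$$\ell(t,z)=\langle p(t),z-y_t\rangle,\qquad Q(z)=\frac12\int\omega(t)\,|\ell(t,z)|\,dt .$$

Let $J$ be a compact interval, containing $[-1,1]$ in its interior, on which $\langle p,v\rangle>0$. For $|s|\leqslant1$, the function $t\mapsto\ell(t,y_s)=(s-t)\langle p(t),v\rangle$ has exactly one zero in $J$, and this zero is simple and interior. By the implicit function theorem and compactness, for $z$ near $S$ the function $\ell(\cdot,z)$ has a unique zero $\tau(z)$ in $J$, at which it changes from positive to negative. Moreover $\tau$ is smooth, and $\nabla\tau(y_s)=p(s)/\langle p(s),v\rangle$. Differentiation under the integral gives

$$\nabla Q(z)=\frac12\int_{-\infty}^{\tau(z)}\omega p\,dt-\frac12\int_{\tau(z)}^{\infty}\omega p\,dt .$$

Thus $Q$ is $C^2$ near $S$, and

$$\nabla^2Q(y_s)=\omega(s)\,\frac{p(s)\otimes p(s)}{\langle p(s),v\rangle}.$$

By (7) there is $r>0$ such that $\overline{T_r}\subset U$ and $f-Q$ is $C^2$ with positive definite Hessian near $\overline{T_r}$. Take a smooth $\zeta:\mathbb R^n\to[-1,1]$ equal to $1$ on $T_{r/3}$ and to $-1$ outside $T_{2r/3}$. Fix $a\in(0,\eta/5)$ so small that $f-Q+3a\zeta$ still has positive definite Hessian on $\overline{T_r}$.

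*Step 2: replacing $Q$ by isolated kinks.* For a large integer $N$ and integers $|i|<N$, put $t_i=i/N$ and choose $z_i\in D$ with $|z_i-y_{t_i}|<N^{-3}$. When $N$ is large these points are distinct and lie in $T_{r/3}$. Define

$$P(z)=\frac1{2N}\sum_{|i|<N}\omega(t_i)\Big(\langle p(t_i),z-z_i\rangle^2+N^{-2}|z-z_i|^4\Big)^{1/2}.$$

Each square root is the Euclidean norm of a pair of nonnegative convex functions, so it is convex. It is smooth except at $z_i$, where its directional derivative is $|\langle p(t_i),\cdot\rangle|$. Consequently

$$\partial P(z_i)\ \text{ is a translate of }\ \frac{\omega(t_i)}{2N}\,[-p(t_i),p(t_i)]. \tag{9}$$

Terms with $\omega(t_i)=0$ vanish and create no singularity. As $N\to\infty$, comparison with Riemann sums shows that $P\to Q$ uniformly on $\overline{T_r}$. Take $N$ so large that $|P-Q|<a$ there, and put

$$f_1=f-Q+3a\zeta+P\qquad\text{on }T_r .$$

This function is convex, and away from the singular points of $P$ it is $C^2$ with positive definite Hessian. The difference $f_1-f$ is less than $4a$ on $T_r$, greater than $2a$ on $T_{r/3}$, and less than $-2a$ on $T_r\setminus T_{2r/3}$.

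*Step 3: gluing.* Let $\theta$ be a smooth even convex function on $\mathbb R$ with $\theta(s)=|s|$ for $|s|\geqslant a$, and let

$$m(s,t)=\tfrac12\big(s+t+\theta(s-t)\big).$$

The function $m$ is smooth and convex, and its partial derivatives are nonnegative with sum $1$. Also $0\leqslant m(s,t)-\max(s,t)\leqslant a$, and $m(s,t)=\max(s,t)$ when $|s-t|\geqslant a$.

Put $g=m(f_1,f)$ on $T_r$ and $g=f$ elsewhere. Then $g=f_1$ on $T_{r/3}$ and $g=f$ outside $T_{2r/3}$. So $g$ is locally convex, hence convex, and $0\leqslant g-f\leqslant5a$. At the points of $T_r$ where $P$ is smooth, $g$ is $C^2$ and $\nabla^2g$ dominates a convex combination of $\nabla^2f_1$ and $\nabla^2f$. Finally, $\partial g(z_i)$ is a translate of $\partial P(z_i)$. Thus $g\in\mathcal R$ and (α) holds. By (9), the sum in (β) is $O(N^{-\eta})$, so (β) holds for large $N$.

*Step 4: proof of (γ).* Let $e=v/N$. By (9),

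$$\delta_\varphi(y_{t_i},e)\geqslant\delta_\varphi(z_i,e)-\frac{4\Lambda}{N^3}\geqslant w_g(z_i,e)-\frac{4\Lambda}{N^3}=\frac{\omega(t_i)\langle p(t_i),v\rangle}{N^2}-\frac{4\Lambda}{N^3}.$$

We also have the identities

$$\delta_\varphi(y,v)=\sum_{|i|<N}(N-|i|)\,\delta_\varphi(y_{t_i},e),\qquad\sum_{|i|<N}(N-|i|)=N^2 .$$

Therefore

$$\delta_\varphi(y,v)\geqslant\frac1N\sum_{|i|<N}(1-|t_i|)\,\omega(t_i)\langle p(t_i),v\rangle-\frac{4\Lambda}N .$$

In view of (8), this gives (γ) once $N$ exceeds a bound that does not depend on $\varphi$. ∎

PROOF OF THEOREM 2: Starting from $\psi_0\in\mathcal R$, we construct functions $\psi_j\in\mathcal R$ by induction. Fix a dense sequence in $\mathbb R^n\times\mathbb R^n$. At stage $j\geqslant1$, choose $(y^j,v^j)$ within $1/j$ of its $j$th term, with $v^j\neq0$ and with $[y^j-v^j,y^j+v^j]$ disjoint from the finite set $\Sigma(\psi_{j-1})$. Choose a bounded open neighbourhood $U_j$ of this segment such that

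$$\overline{U_j}\cap\Sigma(\psi_{j-1})=\emptyset,\qquad\operatorname{meas}U_j<2^{-j}\varepsilon,\qquad\int_{U_j}\Delta\psi_{j-1}<2^{-j}.$$

Both choices are possible because $n\geqslant2$. Let $\psi_j$ be given by Lemma 2, applied to $f=\psi_{j-1}$ and $U=U_j$, with $\eta=\eta_j\leqslant2^{-j}$ so small that

$$|\psi_j-\psi_{j-1}|\leqslant2^{-j}\rho,\qquad\psi_j-\psi_{j-1}\ \text{ is }2^{-j}\varepsilon\text{-Lipschitz}, \tag{10}$$

$$\delta_{\psi_j}>\tfrac12\delta_{\psi_i}\ \text{ on }\{(y,v):|y|\leqslant i,\ 1/i\leqslant|v|\leqslant i\}\qquad(1\leqslant i<j). \tag{11}$$

The Lipschitz bound can be met because $\psi_{j-1}$ is $C^1$ near $\overline{U_j}$. Indeed, if convex functions tend uniformly to $\psi_{j-1}$, their subgradients tend to $\nabla\psi_{j-1}$ uniformly on that compact set [**7**, Theorem 24.5]. Condition (11) consists of finitely many strict inequalities on compact sets. They hold with $\psi_{j-1}$ in place of $\psi_j$, by induction and strict convexity, so they persist for small $\eta_j$.

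By (10), the $\psi_j$ converge locally uniformly to a convex function $\psi$ satisfying (i). By (11), $\psi$ is strictly convex.

Since $\psi-\psi_j$ is $2^{-j}\varepsilon$-Lipschitz, $\partial\psi_j(z)\to\partial\psi(z)$ in the Hausdorff metric for every $z$. If $z\in\Sigma(\psi_j)$, no later stage changes the subdifferential at $z$. Hence

$$\Sigma(\psi)=\bigcup_j\Sigma(\psi_j),\qquad\partial\psi=\partial\psi_j\ \text{ on }\Sigma(\psi_j). \tag{12}$$

By (β), the segments created at stage $j$ have length at most $1$. As soon as $1+\eta_j\leqslant q$, they contribute at most $2^{-j}$ to the sum in (ii). This proves (ii).

Let $\mu_j$ be the nonnegative measure $\Delta\psi_j$. As $\psi_j$ is locally Lipschitz, $\mu_j$ gives mass $O(s^{n-1})$ to the ball of radius $s$ about any fixed point. So it has no atoms, and since $\psi_j\in\mathcal R$ it is absolutely continuous. The difference $\psi_j-\psi_{j-1}$ has compact support in $U_j$, whence

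$$\mu_j(U_j)=\mu_{j-1}(U_j)<2^{-j}.$$

Thus $\mu_j-\mu_{j-1}$ has total variation at most $2^{1-j}$. It follows that $\Delta\psi=\mu_0+\sum_j(\mu_j-\mu_{j-1})$ is absolutely continuous. A positive semidefinite matrix measure is dominated by its trace, so (iii) holds.

Finally, let $\varphi$ cover $\psi$. By (12), $\varphi\in\mathcal A(\psi_j)$ for every $j$. Given $(y,v)$, take a subsequence along which $(y^j,v^j)\to(y,v)$. Along it, (γ) gives

$$\delta_\varphi(y^j,v^j)\geqslant\delta_{\psi_{j-1}}(y^j,v^j)-2^{-j}(1+\Lambda)$$

with $\Lambda$ independent of $j$. In the limit, $\delta_\varphi(y,v)\geqslant\delta_\psi(y,v)$. Hence $\varphi-\psi$ is convex. ∎

EXAMPLE: Let $n\geqslant2$. For the quadratic kernel $k_0=|\cdot|^2/2$, the operator $\partial h\boxminus\partial k_0$ is onto for every cofinite $h$, so its range says nothing about (1). Apply Theorem 2 with $\psi_0=k_0$ and $\rho=\varepsilon$, and put $k=\psi^*$. Then $|k-k_0|\leqslant\varepsilon$, and $k$ is $C^1$ because $\psi$ is strictly convex. At almost every point of $\{\psi=\psi_0\}$ we have $\nabla\psi(y)=y$, and therefore $k(y)=k_0(y)$. So $k$ agrees with $k_0$ outside a set of measure less than $\varepsilon$. Yet for cofinite $h$, the equation $k\,\square\,\xi=h$ is solvable if and only if $\partial h\boxminus\partial k$ is onto.

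If $D$ has no three collinear points, the restriction of this $\psi$ to any line is strictly convex with at most two kinks. By Corollary 1, none of these restrictions has the Shephard property. In particular, Theorem 1 would be false if the martingales in (4) were confined to the segment.

Azagra, Drake and Hajłasz [**2**] proved that every strongly convex function $\mathbb R^n\to\mathbb R$ agrees with a strongly convex $C^2$ function outside a set of arbitrarily small measure. Combining this with Theorem 2, we see that for $n\geqslant2$ it also agrees, outside a set of arbitrarily small measure, with a function that has the Shephard property.

## 5. On the summands of convex bodies

Let $n\geqslant1$. We say that a nonempty compact convex set $L\subset\mathbb R^{n+1}$ satisfies the *face criterion* if it is a summand of every nonempty compact convex set $K$ such that

$$F(K,u)\overset{*}{-}F(L,u)\ne\emptyset\qquad\text{for all }u\neq0. \tag{13}$$

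Condition (13) is always necessary for $L$ to be a summand of $K$.

**Theorem 3.** *$L$ satisfies the face criterion if and only if the two functions $\psi_\pm=\sigma_L(\cdot,\pm1)$ on $\mathbb R^n$ have the Shephard property, that is, if and only if $W_{\psi_\pm}=\delta_{\psi_\pm}$.*

PROOF: Let $\sigma$ be positively homogeneous, and convex near $u=(y,\pm1)$. Then $\partial\sigma(u)$ lies in a translate of $u^\perp$. Deleting the last coordinate maps $u^\perp$ isomorphically onto $\mathbb R^n$, and maps $\partial\sigma(u)$ onto the subdifferential of $\sigma(\cdot,\pm1)$ at $y$. So $\partial\sigma(u)$ contains a translate of $F(L,u)$ exactly when the latter subdifferential contains a translate of $\partial\psi_\pm(y)$.

Suppose that $\psi_\pm$ have the Shephard property and that $K$ satisfies (13). Then $\sigma_K(\cdot,\pm1)-\psi_\pm$ are convex. By homogeneity and continuity, $\sigma_K-\sigma_L$ is convex on both closed half-spaces bounded by $\mathbb R^n\times\{0\}$. Consider a line with direction $e$ that crosses this hyperplane at a point $u\ne0$. The derivative of $\sigma_K-\sigma_L$ along the line jumps at $u$ by

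$$w_{\sigma_K}(u,e)-w_{\sigma_L}(u,e)\geqslant0 ,$$

so $\sigma_K-\sigma_L$ is convex on the line. Such lines are dense among all lines, and therefore $L$ is a summand of $K$.

Conversely, suppose that $L$ satisfies the face criterion, and let $\varphi$ cover $\psi_+$. Given $R>0$, take $a>\max_{|y|\leqslant R+3}|\varphi(y)-\psi_+(y)|$ and define the sublinear function

$$\chi(y,t)=\sigma_L(y,t)+a\big(|y|-(R+1)t\big).$$

Then $\chi(y,1)<\varphi(y)$ for $|y|\leqslant R$, and $\chi(y,1)>\varphi(y)$ for $R+2\leqslant|y|\leqslant R+3$. Put

$$\sigma(y,t)=\begin{cases}\max\{\chi(y,t),\,t\varphi(y/t)\}&\text{if }|y|<(R+3)t,\\ \chi(y,t)&\text{otherwise.}\end{cases}$$

This function is positively homogeneous, continuous, and locally convex away from the origin. Hence it is the support function of a compact convex set $K$. Each face of $K$ contains the corresponding subdifferential of $\chi$ or of $t\varphi(y/t)$, so (13) holds. Thus $\sigma-\sigma_L$ is convex, and $\varphi-\psi_+$ is convex on $\{|y|\leqslant R\}$. As $R$ is arbitrary, $\psi_+$ has the Shephard property. The argument for $\psi_-$ is symmetric. ∎

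In the plane, Theorem 3 and Corollary 1 say that a convex body satisfies the face criterion exactly when its length measure is purely atomic, that is, when the lengths of its edges add up to its perimeter. In higher dimensions Theorem 2 produces bodies of a different kind. By an *edge* we mean a one-dimensional face $F(L,u)$.

**Theorem 4.** *Let $n\geqslant2$ and $0<\varepsilon<1$. There is a convex body $L\subset\mathbb R^{n+1}$, within Hausdorff distance $\varepsilon$ of the unit ball, such that:*

(i) *the boundary of $L$ contains the unit sphere, except for a subset of $n$-dimensional measure less than $\varepsilon$;*

(ii) *$L$ has countably many edges, and all its other faces are points;*

(iii) *$L$ is a summand of a nonempty compact convex set $K$ if and only if $F(K,u)$ contains a translate of $F(L,u)$ whenever $F(L,u)$ is an edge;*

(iv) *for no subspace $E$ with $2\leqslant\dim E\leqslant n$ does the orthogonal projection of $L$ onto $E$ satisfy the face criterion in $E$.*

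PROOF: Choose a countable dense set $D\subset\mathbb R^n$ with at most $n$ points on each affine hyperplane. Apply Theorem 2 with

$$\psi_0(y)=(1+|y|^2)^{1/2},\qquad\rho(y)=\frac{\varepsilon}{1+|y|},$$

and with $\varepsilon/2$ in place of $\varepsilon$. Put $\sigma(y,t)=|t|\,\psi(y/|t|)$ for $t\neq0$, and $\sigma(y,0)=|y|$. For $(y,t)\neq0$ we have

$$\big|\sigma(y,t)-|(y,t)|\big|\leqslant\frac{\varepsilon t^2}{|t|+|y|}. \tag{14}$$

So $\sigma$ is continuous, and it is differentiable at every point $(y,0)\neq0$. It is convex on each of the half-spaces $t\geqslant0$ and $t\leqslant0$. By the argument with lines used in Theorem 3, it is convex everywhere. Let $L$ be the set with $\sigma_L=\sigma$. By (14), it lies within Hausdorff distance $\varepsilon$ of the unit ball.

The radial projections of the hyperplanes $t=\pm1$ onto the sphere do not increase distances. Hence $\sigma(u)=1$ for all unit vectors $u$ outside a set of measure less than $\varepsilon$. Two Lipschitz functions have equal gradients almost everywhere on the set where they agree. So, for almost every unit vector $u$ with $\sigma(u)=1$, we have $\nabla\sigma(u)=u$, that is, $F(L,u)=\{u\}$. This proves (i).

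The faces of $L$ that are not points have normals $(y,\pm1)$ with $y\in\Sigma(\psi)$, and they are segments. This proves (ii). Condition (13) is automatic when $F(L,u)$ is a point, so (iii) follows from Theorem 3.

For (iv), note that the projection has support function $\sigma|_E$. If $E\subset\{t=0\}$, this is the Euclidean norm. Otherwise $E\cap\{t=1\}$ is a proper affine subspace of $\{t=1\}$, and it contains only finitely many points of $D\times\{1\}$. In both cases there is an affine hyperplane of $E$, missing the origin, on which $\sigma$ is strictly convex and is differentiable outside a finite set. By Corollary 2, this restriction does not have the Shephard property. Theorem 3, applied in $E$ with suitable coordinates, gives (iv). ∎
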